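# The Range of Influence of Convex Free Energies over General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex free energy has a single minimum, and message passing can find it. We ask how far the messages must travel: from what distance can local fields still change the belief of a node? This *range* bounds from below the number of rounds of every parallel message-passing algorithm. For models with $n$ variables, bounded degrees and interactions bounded relative to the counting numbers, we show that the worst-case exponent of $n$ in the range is exactly $1/3$. Ising ferromagnets approach this exponent under both parameter-fitting heuristics of Hazan and Shashua. In contrast, the tree-reweighted free energy with uniform spanning trees has range $O(\log^2 n)$, and no choice of parameters beats order $\log n$ in the worst case. The upper bounds hold at every fixed temperature.

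## 1 Introduction

Message-passing algorithms estimate the marginals of a graphical model through exchanges between neighboring nodes. After $t$ parallel rounds, a node knows nothing about the evidence more than $t$ steps away. The speed of any such algorithm is therefore limited by the distance over which its target beliefs depend on the evidence.

For belief propagation (BP), whose fixed points are the stationary points of the Bethe free energy (Yedidia et al., 2005), this dependence is a classical subject. When interactions are weak, distant evidence is forgotten and BP converges (Tatikonda & Jordan, 2002; Mooij & Kappen, 2007). Similar conditions are known for reweighted versions (Roosta et al., 2008). When interactions are strong, a small field at one node can select the phase of the entire graph.

Convex free energies (Heskes, 2004; Weiss et al., 2007) remove the competing minima. Hazan and Shashua (2008) gave convergent sequential and parallel algorithms for this class. They also proposed two heuristics, convex-$L_2$ and convex-$H$, for fitting its parameters to a graph. They compared these with the tree-reweighted (TRW) free energy (Wainwright et al., 2005) under the uniform distribution on spanning trees, and found similar beliefs on grids and different ones on random graphs.

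Uniqueness of the minimum does not say how local it is. Wainwright (2006) proved Lipschitz stability of convex beliefs, with a constant governed by the modulus of strong convexity. London et al. (2015) made that modulus independent of $n$, assuming either a contraction condition on the model or a fixed slack in the parameters. Uniform curvature is known to give exponential decay of sensitivity with distance (Demko et al., 1984; Rebeschini & Tatikonda, 2019; Shin et al., 2022). However, TRW and the two heuristics may leave almost no slack, so these results do not cover them when interactions are strong.

In this paper we bound the range without assuming weak interactions or slack. The equations that define admissible parameters describe a random walk on the graph. This walk forces the free energy to have some curvature in each layer of nodes around a given node, which is enough to keep the range below order $n^{1/3}$.

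We then show that the settings compared by Hazan and Shashua lie at opposite ends of what convexity allows:

| Free energy | Upper bound on the range | Worst-case lower bound |
|---|---|---|
| Bethe (global minimum) | $n$ | $\Omega(n)$ |
| convex-$L_2$, convex-$H$ | $O(n^{1/3})$ | $n^{1/3-\epsilon}$ for every $\epsilon>0$ |
| uniform TRW | $O(\log^2 n)$ | $\Omega(\log n)$ |

On grids the distinction disappears: all three convex settings have bounded range.

## 2 Terminology and Problem Setup

We use the notation of (Hazan & Shashua, 2008). The variables $x_1,\dots,x_n$ take values in finite sets, and

$$P(\mathbf x)\propto\exp\Big(\sum_i\theta_i(x_i)-\sum_\alpha E_\alpha(\mathbf x_\alpha)\Big),$$

with real-valued *fields* $\theta_i$ and energies $E_\alpha$. The neighborhoods in the factor graph satisfy $|N(i)|\le d$ and $2\le|N(\alpha)|\le d$, where $d\ge3$. Two variables are adjacent if they share a factor. The ball and the sphere of radius $L$ around $o$ are $B_L(o)$ and $S_L(o)$.

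Parameters $c_i,c_\alpha,c_{i\alpha}\ge0$ are *admissible* if

$$c_i+\sum_{\alpha\in N(i)}\Big(c_\alpha+\sum_{j\in N(\alpha)\setminus i}c_{j\alpha}\Big)=1\qquad\text{for all }i.\tag{1}$$

The counting numbers are $\bar c_\alpha=c_\alpha+\sum_{i\in N(\alpha)}c_{i\alpha}$ and $\bar c_i=1-\sum_{\alpha\in N(i)}\bar c_\alpha$. We assume $\bar c_\alpha>0$. Applying eqn. 1 at two nodes of $\alpha$ gives $\bar c_\alpha\le2$. The free energy

$$F(b)=\sum_\alpha\langle E_\alpha,b_\alpha\rangle-\sum_i\langle\theta_i,b_i\rangle-\sum_\alpha\bar c_\alpha H(b_\alpha)-\sum_i\bar c_iH(b_i)\tag{2}$$

is minimized over distributions $b_\alpha$ whose marginals are the $b_i$. It is convex there, because its entropy is a nonnegative combination of entropies and conditional entropies.

For a pairwise model on a connected simple graph, the three settings of interest are:

- **Convex-$L_2$:** the admissible parameters that minimize $\sum_\alpha(\bar c_\alpha-1)^2$.
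- **Convex-$H$:** the admissible parameters that minimize $\sum_\alpha\bar c_\alpha\ln\bar c_\alpha$.
- **Uniform TRW:** $\bar c_\alpha$ is the probability that a uniformly random spanning tree contains $\alpha$. To satisfy eqn. 1, fix a root $o$, put $c_o=1$, and let $c_{j\alpha}$ be the probability that the tree contains $\alpha$ with $j$ as parent.

We allow $c_\alpha=0$ because the heuristics need not attain their optimum otherwise.

Let $\omega$ bound $(\max E_\alpha-\min E_\alpha)/\bar c_\alpha$ for all $\alpha$. Throughout, $C$ denotes a positive constant that depends only on $d$ and $\omega$ and may change from line to line. It does not depend on the fields or the alphabet sizes. All three settings have $\bar c_\alpha\ge1/d$ (Appendix A.2, A.3), so for them bounded energies give bounded $\omega$.

**Definition:** The *range* $R(\epsilon)$ is the least $L$ such that, for every node $o$, any two choices of fields that agree on $B_L(o)$ give beliefs $b_o$ within total variation distance $\epsilon$.

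Suppose an algorithm computes every $b_o$ to within $\epsilon/2$ in $t$ parallel rounds, for all fields. Then $t\ge R(\epsilon)$. This holds for messages of any size, even if all nodes know the graph, the energies and the parameters in advance.

## 3 A General Framework for Decay of Influence

The stationarity conditions of $F$ are those of fractional BP (Wiegerinck & Heskes, 2003):

$$\begin{gathered}
b_i\propto e^{\theta_i}\prod_{\alpha\in N(i)}m_{\alpha\to i}^{\bar c_\alpha},\qquad
b_\alpha\propto e^{-E_\alpha/\bar c_\alpha}\prod_{i\in N(\alpha)}\frac{b_i}{m_{\alpha\to i}},\\
m_{\alpha\to i}\propto\sum_{\mathbf x_\alpha\setminus x_i}e^{-E_\alpha/\bar c_\alpha}\prod_{j\in N(\alpha)\setminus i}\frac{b_j}{m_{\alpha\to j}}.
\end{gathered}\tag{3}$$

We study their linear response through the Hessian of $F$, as was done for BP in (Welling & Teh, 2004; Watanabe & Fukumizu, 2011). Write a perturbation of $b_i$ as $b_iv_i$, where $v_i\in L^2(b_i)$ has mean zero. Let $v_\alpha\in L^2(b_\alpha)$ be the function of least norm with $\mathbb E[v_\alpha\mid x_i]=v_i$ for all $i\in N(\alpha)$. The Hessian, minimized over the perturbations of the factor beliefs, is

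$$\begin{aligned}
Q(v)&=\sum_\alpha\bar c_\alpha\|v_\alpha\|^2+\sum_i\bar c_i\|v_i\|^2\\
&=\sum_ic_i\|v_i\|^2+\sum_\alpha c_\alpha\|v_\alpha\|^2+\sum_{\alpha,\,j\in N(\alpha)}c_{j\alpha}\|v_\alpha-v_j\|^2 .
\end{aligned}\tag{4}$$

Write $Q(v)=\langle v,Av\rangle$ with $A$ self-adjoint. The next three statements are proved in Appendix A.1.

**Lemma 1 (Linear Response)** *Eqn. 3 has a positive solution, and the beliefs of any such solution are the unique minimizer of $F$. The minimizer is smooth in the fields, and $\chi=A^{-1}$ exists. When the fields move with velocity $\dot\theta$,*

$$\dot b_o/b_o=\sum_j\chi_{oj}\big(\dot\theta_j-\mathbb E_{b_j}\dot\theta_j\big).$$

Eqn. 1 defines a random walk that moves from $i$ to $j$ through $\alpha$ with probability $c_{j\alpha}$, and stops with probability $\hat c_i=c_i+\sum_{\alpha\in N(i)}c_\alpha$. This walk yields a lower bound on $Q$ even when it never stops.

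**Lemma 2 (Weighted Curvature)** *Let $\tau=1-e^{-(d+1)\omega}$. For all weights $w_i\ge0$,*

$$\sum_iw_i\|v_i\|^2\le\frac d{1-\tau}\Big(\max_j\sum_{k\ge0}\tau^k\sum_{i\in B_k(j)}w_i\Big)\,Q(v).$$

*In addition, $\sum_i\hat c_i\|v_i\|^2\le d\,Q(v)$.*

We turn curvature into decay by the exponential weighting method of Combes and Thomas (1973) and Agmon (1982). Keller and Pogorzelski (2021) develop it for scalar operators on graphs.

**Theorem 1 (Decay of Influence)** *Suppose that $w_i\in[0,1]$ and $\sum_iw_i\|v_i\|^2\le Q(v)$ for all $v$. Let the numbers $\phi_i$ satisfy $|\phi_i-\phi_j|\le\sqrt{\min(w_i,w_j)}$ for adjacent $i,j$. Then for all $o,j$,*

$$\|\chi_{oj}\|\le Ce^{-(\phi_j-\phi_o)/C}.$$

To pass from derivatives to the range, consider the *truncated model*. It keeps the variables in $B_L(o)$ and the factors contained in that ball, with the same $\bar c_\alpha$. It is admissible, since the deleted terms of eqn. 1 can be added to $c_i$. Let $b^L$ be its minimizer.

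The restriction of $b$ solves eqn. 3 for the truncated model with fields $\theta_j+\xi_j$, where $\xi_j$ is the sum of $\bar c_\alpha\ln m_{\alpha\to j}$ over the deleted factors. Each $\xi_j$ has oscillation at most $2d\omega$ and vanishes unless $j\in S_L(o)$. Integrating Lemma 1 along $\theta+t\xi$ gives

$$\|b_o-b_o^L\|_{TV}\le C\sum_{j\in S_L(o)}\sup\|\chi_{oj}\|.\tag{5}$$

Here $\chi$ belongs to the truncated model and the supremum is over its fields. If the right side is at most $\epsilon/2$ for every $o$, then $R(\epsilon)\le L$. Our upper bounds are thus constructive: a node can collect its ball and solve the truncated model.

## 4 The Range of Convex Free Energies

**Theorem 2 (General Parameters)** *Let $0<\epsilon\le1/2$. For every factor graph and all admissible parameters:*

*(a) $R(\epsilon)\le Cn^{1/3-\delta}\ln(1/\epsilon)$, where $\delta>0$ depends only on $d$ and $\omega$.*

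*(b) If every ball of radius $k$ has at most $V(k)$ nodes, where $\ln V(k)=o(k)$, then $R(\epsilon)\le C_V\ln(1/\epsilon)$. The constant depends only on $d$, $\omega$ and $V$.*

*(c) If $\hat c_i\ge\gamma>0$ for all $i$, then $R(\epsilon)\le C\gamma^{-1/2}\ln(n/\epsilon)$.*

Part (c) is the strongly convex regime of the earlier work, included for comparison.

**Proof:** We apply Theorem 1 to the truncated model. We may assume that $S_L(o)$ is nonempty.

For (a), put $s_\ell=|S_\ell(o)|$ and choose $\beta\in(0,1)$ with $\tau d^{2\beta}<1$. A ball of radius $k$ has at most $d^{2k}$ nodes and meets at most $2k+1$ of the spheres. Its intersection with $S_\ell(o)$ has size at most

$$\min(s_\ell,d^{2k})\le s_\ell^{1-\beta}d^{2k\beta}.$$

Since $\sum_k(2k+1)(\tau d^{2\beta})^k$ converges, Lemma 2 permits the weights $w_i=s_\ell^{\beta-1}/C$ for $i\in S_\ell(o)$.

Take $\phi$ constant on spheres, with the largest increments allowed. For $j\in S_L(o)$, Jensen's inequality gives

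$$\phi_j-\phi_o\ge\frac1C\sum_{\ell<L}(s_\ell+s_{\ell+1})^{-(1-\beta)/2}\ge\frac LC\Big(\frac L{2n}\Big)^{(1-\beta)/2}.$$

By eqn. 5, $R(\epsilon)\le Cn^{(1-\beta)/(3-\beta)}\ln(n/\epsilon)$. The exponent is strictly less than $1/3$, which proves (a).

For (b), $\sum_k\tau^kV(k)$ converges, so Lemma 2 permits a constant weight. With $\phi$ proportional to the distance from $o$, the right side of eqn. 5 is at most $CV(L)e^{-L/C_V}$.

For (c), truncation does not decrease $\hat c_i$, so we may take $w_i=\gamma/d$. The right side of eqn. 5 is then at most $Cne^{-\sqrt\gamma L/C}$. □

## 5 The Effect of Fitting the Parameters to the Graph

Theorem 2(b) covers grids, where all three settings have bounded range at every fixed temperature. On general graphs the settings behave very differently.

**Theorem 3 (Uniform TRW)** *For every pairwise model and $0<\epsilon\le1/2$, the uniform TRW free energy satisfies*

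$$\|b_o-b_o^L\|_{TV}\le Cn\,e^{-\sqrt L/C},\qquad\text{and hence}\qquad R(\epsilon)\le C\ln^2(n/\epsilon).$$

There is little slack to work with here. For a pairwise model, summing eqn. 1 over the nodes gives

$$\sum_ic_i+\sum_\alpha c_\alpha=n-\sum_\alpha\bar c_\alpha ,\tag{6}$$

which equals $1$ for TRW. The proof (Appendix A.2) uses the fact that the same counting numbers have many representations by admissible parameters. In each 2-connected part of a ball of radius $L$, we find one whose walk crosses every edge in both directions with probability at least of order $1/L$. This supplies curvature of order $1/L$.

**Theorem 4 (The Two Heuristics)** *For every $\epsilon\in(0,1/4)$ there are $J>0$ and arbitrarily large graphs of maximum degree $16$ with the following properties. Let $x_i\in\{\pm1\}$ and $E_{ij}=-Jx_ix_j$ on every edge.*

*(a) Convex-$L_2$ and convex-$H$ both give $\bar c_\alpha=1/4$ on every edge.*

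*(b) There are a node $o$ and fields $\theta$ such that $b_o(+1)\ge1-\epsilon$ under $\theta$ and $b_o(+1)\le\epsilon$ under $-\theta$. The fields vanish within distance $n^{1/3-\epsilon}$ of $o$ and have magnitude $O(n^{-1/3})$ elsewhere.*

In particular $R(1/2)\ge n^{1/3-\epsilon}$, so the constant $1/3$ in Theorem 2(a) cannot be lowered. The minimizer of $F$ is unique and hence continuous in the parameters. The same bound on the range therefore holds for all parameters with $c_\alpha>0$ that are close enough to the optimum of either heuristic.

The construction (Appendix A.3) is a chain of binary trees of height $h$, with consecutive trees coupled at all their leaves. The fitted free energy treats each tree as BP would, so a tiny field on the leaves magnetizes the root. Magnetizing a tree in this way costs a bounded amount of free energy, while a mismatch between adjacent trees costs almost $2^h$ times its square. The magnetization therefore persists along almost $2^{h/2}$ trees, which together have about $2^{3h/2}$ nodes.

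A variant gives the same lower bound for TRW with a non-uniform distribution over trees. Theorem 3 thus depends on the uniform distribution.

## 6 Two Further Examples

The first example shows that no fitting rule achieves bounded range on all graphs, even if it may inspect the energies.

Take a 3-regular bipartite graph. Each node $i$ on one side carries a bit $x_i$. Each node $j$ on the other side carries a variable $x_j$ that names one of its three neighbors. The edge $ij$ has energy $0$ if $x_i=\mathbf 1[x_j=i]$, and energy $30$ otherwise.

**Theorem 5 (All Parameters)** *Suppose the girth exceeds $2L+2$. For all admissible parameters and every node $o$, there are two choices of fields, both vanishing on $B_L(o)$, whose beliefs at $o$ are at total variation distance at least $1/3$.*

Such graphs exist with girth $\Omega(\log n)$: take bipartite double covers of the graphs of Erdős and Sachs (1963). On them, every convex free energy has $R(1/4)=\Omega(\log n)$.

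The second example is the usual symmetry breaking of a ferromagnet, and shows that Theorem 2 needs convexity. On a circular ladder of even length with $\tanh J>1/2$, the global minimum of the Bethe free energy has range $\Omega(n)$ for small fixed $\epsilon$. Both examples are verified in Appendix A.4.

## 7 Summary and Discussion

We considered two issues: how far influence can extend under a convex free energy, and how this depends on the way the parameters are fitted.

On the first, convexity alone confines the range to order $n^{1/3}$ when $d$ and $\omega$ are bounded, and no smaller exponent holds for all such models.

On the second, the two heuristics can approach this worst case, while uniform TRW stays within a logarithmic factor of the best worst-case bound. Theorem 2(c) gives a simple repair for the heuristics. Multiply all parameters by $1-\gamma$, where $0<\gamma\le1/2$, and add $\gamma$ to each $c_i$. The range drops to $O(\gamma^{-1/2}\log n)$.

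The range measures sensitivity and communication distance. It does not measure accuracy, since the true marginals may themselves depend on distant evidence. We have not closed the gap between $\log n$ and $\log^2n$ for uniform TRW. We also do not know whether the upper bounds can be met with short messages.

## References

Agmon, S. (1982). *Lectures on exponential decay of solutions of second-order elliptic equations*. Princeton University Press.

Combes, J. M., & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, *34*.

Demko, S., Moss, W., & Smith, P. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, *43*.

Erdős, P., & Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg*, *12*.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, *7*.

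Hazan, T., & Shashua, A. (2008). Convergent message-passing algorithms for inference over general graphs with convex free energies. *UAI*. arXiv:1206.3262.

Heskes, T. (2004). On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, *16*.

Keller, M., & Pogorzelski, F. (2021). Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737.

Loh, P.-L., & Wibisono, A. (2014). Concavity of reweighted Kikuchi approximation. *NIPS*.

London, B., Huang, B., & Getoor, L. (2015). The benefits of learning with strongly convex approximate inference. *ICML*.

Lyons, R., & Peres, Y. (2016). *Probability on trees and networks*. Cambridge University Press.

Mooij, J., & Kappen, H. (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, *53*.

Rebeschini, P., & Tatikonda, S. (2019). Locality in network optimization. *IEEE Transactions on Control of Network Systems*, *6*.

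Roosta, T., Wainwright, M., & Sastry, S. (2008). Convergence analysis of reweighted sum-product algorithms. *IEEE Transactions on Signal Processing*, *56*.

Shin, S., Anitescu, M., & Zavala, V. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, *32*.

Tatikonda, S., & Jordan, M. (2002). Loopy belief propagation and Gibbs measures. *UAI*.

Wainwright, M. (2006). Estimating the "wrong" graphical model: Benefits in the computation-limited setting. *Journal of Machine Learning Research*, *7*.

Wainwright, M., Jaakkola, T., & Willsky, A. (2005). A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, *51*.

Watanabe, Y., & Fukumizu, K. (2011). Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605.

Weiss, Y., Yanover, C., & Meltzer, T. (2007). MAP estimation, linear programming and belief propagation with convex free energies. *UAI*.

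Welling, M., & Teh, Y. W. (2004). Linear response algorithms for approximate inference in graphical models. *Neural Computation*, *16*.

Wiegerinck, W., & Heskes, T. (2003). Fractional belief propagation. *NIPS 15*.

Yedidia, J., Freeman, W., & Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, *51*.

## A Proofs

### A.1 The General Framework

**Existence.** Normalize each $\ln m_{\alpha\to i}$ to have sum zero. Compute $b_i$ by the first relation of eqn. 3, and new messages by the third. This is a continuous map into the compact convex set on which every $\ln m_{\alpha\to i}$ has oscillation at most $\omega$. Brouwer's theorem gives a solution.

At any solution the marginals of $b_\alpha$ are the $b_i$. The derivative of $F$ in a feasible direction $\dot b$ is

$$\sum_i\Big\langle\ln b_i-\theta_i-\sum_{\alpha\in N(i)}\bar c_\alpha\ln m_{\alpha\to i},\ \dot b_i\Big\rangle=0 .$$

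By convexity, $b$ is a minimizer.

**Bounds on one factor.** By eqn. 3, $b_\alpha$ is within a factor $e^{\pm\omega}$ of a product distribution $\prod_i\nu_i$. Hence $b_i\le e^\omega\nu_i$ and $b_\alpha\ge(1-\tau)\prod_ib_i$. We can therefore write

$$b_\alpha=(1-\tau)\prod_ib_i+\tau\pi,$$

where $\pi$ is a distribution with the same marginals. This has two consequences.

First, the operator $T^\alpha_{ij}v_j=\mathbb E_{b_\alpha}[v_j\mid x_i]$ has norm at most $\tau$ on mean-zero functions, for $i\ne j$.

Second, let $\Sigma_\alpha$ be the operator of the quadratic form $\|\sum_{i\in N(\alpha)}v_i\|^2_{L^2(b_\alpha)}$. Then $\Sigma_\alpha\succeq(1-\tau)I$. Thus $v_\alpha$ exists, and the formula for a least-norm solution gives $\|v_\alpha\|^2=\langle v,\Sigma_\alpha^{-1}v\rangle$. Since $\bar c_\alpha\le2$,

$$\sum_{j\ne i}\|A_{ij}\|\le D:=\frac{2d^2}{1-\tau}.\tag{7}$$

**Proof of Lemma 2:** Conditioning on $x_i$ gives $\|v_\alpha\|\ge\|v_i\|$ and $\|v_\alpha-v_j\|\ge\|v_i-T^\alpha_{ij}v_j\|$. Using each term of eqn. 4 for at most $d$ nodes $i$, we obtain

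$$d\,Q(v)\ge\sum_i\Big(\hat c_i\|v_i\|^2+\sum_{\alpha\in N(i)}\sum_{j\in N(\alpha)\setminus i}c_{j\alpha}\|v_i-T_{ij}^\alpha v_j\|^2\Big).$$

This proves the second claim. By eqn. 1 the coefficients in each bracket sum to one. Jensen's inequality then gives $d\,Q(v)\ge\sum_i\|z_i\|^2$, where

$$z_i=v_i-\sum_{\alpha\in N(i)}\sum_{j\in N(\alpha)\setminus i}c_{j\alpha}T^\alpha_{ij}v_j .$$

Let $p$ be the substochastic transition matrix of the walk. Then $\|v_i\|\le\|z_i\|+\tau\sum_jp_{ij}\|v_j\|$. Iterating and applying Cauchy–Schwarz,

$$\|v_i\|^2\le\Big(\sum_{k\ge0}\tau^k\sum_j(p^k)_{ij}\|z_j\|\Big)^2\le\frac1{1-\tau}\sum_{k\ge0}\tau^k\sum_{j\in B_k(i)}\|z_j\|^2 .$$

Multiply by $w_i$ and sum over $i$. □

Taking $w$ supported on a single node gives

$$\max_i\|v_i\|^2\le\frac d{(1-\tau)^2}\,Q(v).\tag{8}$$

**Proof of Lemma 1:** By eqn. 8, $Q$ is positive definite. Since $\bar c_\alpha>0$, so is the full Hessian on feasible directions. Thus $b$ is a strict local minimum of a convex function, and is its only minimizer. The implicit function theorem gives smoothness.

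The derivative of the minimizer minimizes half the Hessian form minus $\sum_i\langle\dot\theta_i,\dot b_i\rangle$. After the factor perturbations are eliminated, this expression is $\frac12Q(v)-\sum_i\mathbb E_{b_i}[\dot\theta_iv_i]$. Its minimizer is the stated one. □

**Proof of Theorem 1:** Let $f$ be supported at $o$ and let $v=\chi f$. Put $a=(2D)^{-1/2}\le1$ and $z_i=e^{a(\phi_i-\phi_o)}v_i$. Pair the equation $Av=f$ with the vector $(e^{2a(\phi_i-\phi_o)}v_i)_i$ and use the symmetry of $A$:

$$Q(z)=\langle z_o,f\rangle-\sum_{i\ne j}\big(\cosh(a(\phi_i-\phi_j))-1\big)\langle z_i,A_{ij}z_j\rangle .$$

We have $\cosh t-1\le t^2$ for $|t|\le1$. By eqn. 7, the last sum has absolute value at most $a^2D\sum_iw_i\|z_i\|^2\le Q(z)/2$. Hence $Q(z)\le2\|z_o\|\|f\|$, and eqn. 8 gives $\max_j\|z_j\|\le C\|f\|$. This is the required bound on $\|\chi_{jo}\|=\|\chi_{oj}\|$. □

### A.2 Uniform TRW

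We use three standard facts about unit-resistance networks (Lyons & Peres, 2016):

- The probability that an edge lies in the uniform spanning tree equals its effective resistance. In particular it is at least $1/d$.
- Effective resistances do not decrease on passing to a subgraph.
- Eliminating nodes by a Schur complement of the Laplacian preserves the effective resistances between the remaining nodes.

Fix $o$ and $L\ge1$, and work in the graph induced on $B_L(o)$. A *block* is a bridge or a maximal 2-connected subgraph. Each block $K$ has a node $t(K)$ nearest to $o$. Shortest paths from $o$ to nodes of $K$ enter at $t(K)$ and then stay in $K$. So $K$ has a spanning tree of depth at most $L$. Set $\gamma=1/(6d^3L)$.

**Lemma 3** *Let $S$ be a set of nodes of a block $K$. Let $E(S)$ be the edges inside $S$, and $\partial S$ the edges of $K$ that leave $S$. Then*

$$\sum_{\alpha\in E(S)}\bar c_\alpha\le|S|-\gamma|\partial S| .$$

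**Proof:** The claim is immediate if $|S|\le1$ or $S$ is all of $K$. Otherwise $K$ is 2-connected.

Eliminating the nodes outside $S$ from the Laplacian of $K$ gives $\Lambda=\Lambda_{in}+\Lambda_{out}$. Here $\Lambda_{in}$ is the Laplacian of $E(S)$, and $\Lambda_{out}$ is the Schur complement of the Laplacian of the other edges. Both are positive semidefinite and annihilate constants. Also $\Lambda$ has rank $|S|-1$ and $\Lambda\preceq2dI$. The three facts give

$$\sum_{\alpha\in E(S)}\bar c_\alpha\le\operatorname{tr}(\Lambda_{in}\Lambda^+)=|S|-1-\operatorname{tr}(\Lambda_{out}\Lambda^+)\le|S|-\frac{\operatorname{tr}\Lambda_{out}}{2d}.$$

Let $i\in S$ have a neighbor in $K\setminus S$. Deleting $i$ splits the spanning tree of depth at most $L$ into at most $d$ pieces, each of diameter at most $2L$. Since $K-i$ is connected, its diameter is less than $d(2L+1)$. So some path of length at most $3dL$ runs from $i$ through that neighbor to $S\setminus i$, with all interior nodes outside $S$.

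The entry $(\Lambda_{out})_{ii}$ is the least Dirichlet energy, on edges outside $E(S)$, of a function equal to $1$ at $i$ and $0$ on $S\setminus i$. The path alone contributes at least $1/(3dL)$. There are at least $|\partial S|/d$ such nodes $i$, and the claim follows. □

Define the form of the model restricted to $K$:

$$Q_K(v)=\sum_{i\in K}\|v_i\|^2+\sum_{\alpha=ij\in K}\bar c_\alpha\big(\|v_\alpha\|^2-\|v_i\|^2-\|v_j\|^2\big).$$

**Lemma 4** *Every block satisfies $Q_K(v)\ge\|v_{t(K)}\|^2$ and $Q_K(v)\ge\gamma(1-\tau)^2\sum_{i\in K}\|v_i\|^2$.*

**Proof:** Restrict the random spanning tree of the whole graph to $K$. Root each component of the resulting forest, with $t(K)$ among the roots. Then $Q_K$ is the expectation of

$$\sum_{\text{roots }i}\|v_i\|^2+\sum_{\text{forest edges }\alpha}\|v_\alpha-v_{\text{parent}(\alpha)}\|^2 ,$$

which proves the first bound.

For the second we obtain parameters from cut inequalities, following the use of Hall's theorem in (Loh & Wibisono, 2014). Give each edge a supply $\bar c_\alpha-2\gamma\ge0$ and each node a capacity $1-\gamma\deg_K(i)\ge0$. By the supply–demand theorem (Gale, 1957), the supplies can be split between endpoints within these capacities if, for every $S$, the supply of $E(S)$ is at most the capacity of $S$. That condition is exactly Lemma 3.

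For $\alpha=ij$, let $c_{j\alpha}$ be $\gamma$ plus the share sent to $i$. Put $c_\alpha=0$ and let $c_i$ be the unused capacity. These parameters are admissible on $K$ and have the given $\bar c_\alpha$. By eqn. 4,

$$\begin{aligned}
Q_K(v)&\ge\gamma\sum_{\alpha=ij\in K}\big(\|v_i-T^\alpha_{ij}v_j\|^2+\|v_j-T^\alpha_{ji}v_i\|^2\big)\\
&\ge\gamma(1-\tau)^2\sum_{ij\in K}\big(\|v_i\|^2+\|v_j\|^2\big).\qquad\square
\end{aligned}$$

**Proof of Theorem 3:** Every node other than $o$ lies in $K\setminus t(K)$ for exactly one block $K$. Hence

$$Q(v)=\|v_o\|^2+\sum_K\big(Q_K(v)-\|v_{t(K)}\|^2\big),$$

and all summands are nonnegative.

Fix $j\in S_L(o)$ and a shortest path from $o$ to $j$. Let $\mathcal K$ be the blocks containing its edges, and $U$ the union of their nodes. The nodes $t(K)$ for $K\in\mathcal K$ are distinct and lie on the path. A ball of radius $k$ contains at most $2k+1$ nodes of a shortest path, so Lemma 2 gives $\sum_{K\in\mathcal K}\|v_{t(K)}\|^2\le CQ(v)$. It follows that $\sum_{K\in\mathcal K}Q_K(v)\le CQ(v)$.

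By Lemma 4, Theorem 1 applies with $w_i=1/(CL)$ on $U$ and $w_i=0$ elsewhere. It remains to choose $\phi$.

Delete the edges of the blocks in $\mathcal K$. Every remaining component contains exactly one node of $U$, because the ball is connected and each cycle lies in a single block. Put $\phi_i=\operatorname{dist}(o,i)/\sqrt{CL}$ on $U$, and extend $\phi$ to be constant on these components. Theorem 1 gives $\|\chi_{oj}\|\le Ce^{-\sqrt L/C}$, and eqn. 5 completes the proof. □

### A.3 The Two Heuristics

Both criteria have the form $\sum_\alpha f(\bar c_\alpha)$, where $f$ is strictly convex and decreases on $[0,1/3]$.

We first check that their optima have $\bar c_\alpha\ge1/d$. Suppose $\alpha=ij$ has $\bar c_\alpha<1/d$. If $c_i>0$, move a small amount from $c_i$ to $c_{j\alpha}$. Otherwise eqn. 1 gives an edge $\beta=ik$ with $c_\beta+c_{k\beta}>1/d$. Move a small amount from $c_{k\beta}$ or $c_\beta$ to $c_{j\alpha}$, raising $c_k$ equally in the latter case. Each move preserves eqn. 1 and lowers the criterion, a contradiction.

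We now prove Theorem 4.

**The graph.** Start with columns $0,\dots,M$, each a complete binary tree of height $h$. Between each pair of corresponding leaves in consecutive columns, insert a *connector* adjacent to both. Replace every node of this skeleton by nine copies indexed by $\mathbb Z_9$, and draw directed edges as follows:

- from copy $s$ of a parent to copies $s,s+1,s+2,s+3$ of each child;
- from copy $s$ of a leaf to copies $s,s+1$ of each adjacent connector;
- from copy $s$ of a root to copies $s+1,\dots,s+4$ of the same root.

The underlying undirected graph is simple and connected, with maximum degree $16$ and $n=\Theta(M2^h)$. Every node has four incoming edges, so there are $4n$ edges.

Set $c_{j\alpha}=1/4$ when $j$ is the tail of $\alpha$, and all other parameters to zero. This satisfies eqn. 1. By eqn. 6, any admissible counting numbers have average at most $1/4$. Jensen's inequality now proves part (a).

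**The equations.** Put $r=\tanh4J$ and $g(u)=\operatorname{atanh}(r\tanh u)$. Fix $r$ close enough to $1$ that $2r^2>1$ and $r^2/(2r-1)\le1+\epsilon$. Constants below may depend on $r$ and $\epsilon$, and $h$ is large.

An edge belief proportional to $e^{4Jxx'+ux+u'x'}$ has magnetizations $y,y'$ given by

$$\operatorname{atanh}y=u+g(u'),\qquad\operatorname{atanh}y'=u'+g(u).$$

Since $|g'|\le r<1$, these equations determine $u,u'$ smoothly from $y,y'$. Write $G(y,y')=g(u')$. With fields $\theta_ix_i$, eqn. 3 becomes

$$\operatorname{atanh}y_i=\theta_i+\tfrac14\sum_{j\sim i}G(y_i,y_j).\tag{9}$$

By Lemma 1 it is enough to construct one solution. We give all nine copies of a node the same magnetization. In eqn. 9 a tree edge of the skeleton then has coefficient $1$, and a connector edge has coefficient $1/2$. A root receives the additional term $2G(y,y)$.

**One column.** Suppose the connectors and fields contribute a total $\eta\ge0$ at each leaf. Index the levels by height. Define

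$$u_0=\eta,\qquad u_{j+1}=2g(u_j),$$

and let $\bar u\ge0$ be the unique solution of $\bar u=u_h+g(\bar u)$. Going down the tree, define

$$u'_{h-1}=g(u_{h-1})+2g(\bar u),\qquad u'_j=g(u_j)+g(u'_{j+1}).$$

Assign $(u_j,u_j')$ to the edges between heights $j$ and $j+1$, and $(\bar u,\bar u)$ to the edges within the root. This solves eqn. 9 in the column, with

$$\operatorname{atanh}y_j=u_j+g(u'_j)\quad(j<h),\qquad\operatorname{atanh}y_h=u_h+2g(\bar u).$$

The leaf magnetization $Y(\eta)=y_0$ is continuous in $\eta$.

Let $a_j=\tanh u_j$. Then $y_j\ge a_j$, and the addition formula for $\tanh$ gives

$$y_j-ry_{j+1}=\frac{(1-r^2)a_j}{1+ra_j\tanh u'_j}\in[0,a_j],\qquad a_{j+1}=\frac{2ra_j}{1+r^2a_j^2}.$$

The second identity implies $a_{j+1}\le2ra_j$ and $1/a_{j+1}\le1/(2ra_j)+r/2$. Iterating these relations, for $j\le h$,

$$r^ja_j\le Y(\eta)\le r^h+a_0\sum_{l<h}(2r^2)^l,\qquad\frac1{a_j}\le\frac1{(2r)^ja_0}+\frac{r^2}{2r-1}.\tag{10}$$

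For large $j$, define $\eta^{(j)}$ by $\tanh\eta^{(j)}=(2r)^{-j}/\epsilon$. When $\eta=\eta^{(j)}$, eqn. 10 gives $a_j\ge1-2\epsilon\ge1/2$.

Put $\eta_0=\eta^{(h)}$ and $Y_0=Y(\eta_0)$. With this leaf field, the root has belief $(1+y_h)/2\ge1-\epsilon$ in the state $+1$. Also $Y_0\le C_1r^h$ for a constant $C_1$, by eqn. 10.

Fix an integer $k$ with $r^{-k}\ge2(C_1+1)$, and put $\bar\eta=\eta^{(h-k)}=\Theta((2r)^{-h})$. Then $Y(\bar\eta)\ge r^{h-k}/2\ge Y_0+r^h$. By continuity, every point of

$$I=[Y_0,\ Y_0+r^h]$$

equals $Y(\eta)$ for some $\eta\in(0,\bar\eta]$.

**One connector.** Between leaves of magnetizations $y$ and $y'$, a connector of magnetization $z$ must satisfy

$$\operatorname{atanh}z=\tfrac12G(z,y)+\tfrac12G(z,y').$$

At the origin, $G(y,y')$ has linear part $r(y'-ry)/(1-r^2)$. The implicit function theorem gives a smooth solution $z(y,y')$ near the origin, with linear part $r(y+y')/2$. On the diagonal, $z(y,y)=ry$ and $G(y,ry)=0$ exactly.

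The contribution of the connector to the first leaf is $\Gamma(y,y')=\frac12G(y,z(y,y'))$. It vanishes on the diagonal and has linear part $\kappa(y'-y)$, where $\kappa=r^2/(4(1-r^2))$.

The function $\Gamma(y,y')+\Gamma(y',y)$ is symmetric and vanishes on the diagonal, so its gradient vanishes there too. Since $I$ shrinks to $0$ as $h$ grows, on $I\times I$ we have

$$\partial_{y'}\Gamma\ge\kappa/2,\qquad|\Gamma(y,y')+\Gamma(y',y)|\le C_2(y-y')^2 .\tag{11}$$

**The chain.** Let $M$ be the largest integer with $2M(M+1)\bar\eta/\kappa\le r^h$. Then $M=\Theta((2r^2)^{h/2})$.

We construct leaf magnetizations $Y_t=Y(\eta_t)$ with $\eta_t\in(0,\bar\eta]$, one column at a time. Let

$$\Phi_0=\eta_0,\qquad\Phi_t=\eta_t-\Gamma(Y_t,Y_{t-1})\quad(t\ge1).$$

This is the contribution that column $t$ still needs from its right. We maintain the bounds

$$0<\Phi_t\le2(t+1)\bar\eta,\qquad Y_0\le Y_t\le Y_0+2t(t+1)\bar\eta/\kappa .\tag{12}$$

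They hold at $t=0$. Suppose they hold at some $t<M$. The interval $[Y_t,Y_t+2\Phi_t/\kappa]$ lies in $I$, so by eqn. 11 it contains a point $Y_{t+1}$ with $\Gamma(Y_t,Y_{t+1})=\Phi_t$. This point satisfies the second bound in eqn. 12. Choose $\eta_{t+1}\in(0,\bar\eta]$ with $Y(\eta_{t+1})=Y_{t+1}$.

We have $\Phi_{t+1}>0$ because $\Gamma(Y_{t+1},Y_t)<0$. By eqn. 11,

$$\Phi_{t+1}\le\bar\eta+\Phi_t+C_2(4M\bar\eta/\kappa)^2\le\Phi_t+\bar\eta\,(1+8C_2r^h/\kappa).$$

For large $h$ this is at most $\Phi_t+2\bar\eta$, which completes the induction.

Finally, put the field $\theta_i=\Phi_M$ on the leaves of column $M$, and zero elsewhere. Eqn. 9 now holds at every node. Let $o$ be a copy of the root of column $0$. Then $b_o(+1)\ge1-\epsilon$, and reversing the fields reverses all magnetizations.

The nonzero fields are at distance at least $M$ from $o$. Their size is $O(M\bar\eta)=O(2^{-h/2})=O(n^{-1/3})$. With $\sigma=\log_2(2r^2)$, we have $M=\Theta(n^{\sigma/(2+\sigma)})$. This exponent exceeds $1/3-\epsilon$ when $r$ is close enough to $1$. □

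**The TRW variant.** Delete the edges within the roots. Join all root copies, in column order, by a path whose edges have zero energy. Form a random spanning tree from this path and one uniformly chosen incoming edge at every other node. All interacting edges then have $\bar c_\alpha=1/4$. The path sends constant messages, so the proof applies with $\bar u$ replaced by $0$.

### A.4 The Examples of Section 6

**Proof of Theorem 5:** Each edge $\alpha=ij$ compares two indicators, $s_{i\alpha}=x_i$ and $s_{j\alpha}=\mathbf 1[x_j=i]$. Let $p,p'$ be their means under the node beliefs, in either order. Put $\rho=\bar c_\alpha\le2$ and

$$g(u)=\ln\frac{e^{-30/\rho}+e^u}{1+e^{-30/\rho}e^u}.$$

On this edge, eqn. 3 reduces to

$$\operatorname{logit}p=u+g(u'),\qquad\operatorname{logit}p'=u'+g(u).$$

The two ends receive the numbers $\lambda=\rho g(u')$ and $\lambda'=\rho g(u)$. At a node, eqn. 3 reads $b_i\propto\exp(\theta_i+\sum_\alpha\lambda_{i\alpha}s_{i\alpha})$.

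Since $g$ is a contraction, any positive node beliefs determine all the $u,u'$, and then fields for which they are the minimizer. It is enough to choose beliefs on $B_{L+1}(o)$ that require no fields on $B_L(o)$. By the girth assumption we can do this outward from $o$ without conflicts.

*Crossing an edge.* Suppose the near end has $p\in[1/8,13/24]$ and $|\lambda|\le18$. Note that $|\operatorname{logit}p|\le2$. For $|t|\le22/\rho$ we have

$$|g(t)-t|\le e^{|t|-30/\rho}\le e^{-4}.$$

Put $u=\operatorname{logit}p-\lambda/\rho$. By the displayed bound, $g(u')=\lambda/\rho$ has a solution, and both $|u|$ and $|u'|$ are at most $22/\rho$. The far end then has $|p'-p|\le e^{-4}/2<1/48$ and $|\lambda'|\le\rho|u|\le|\lambda|+4$.

*Crossing a node.* At a binary node, give both outgoing edges the pair

$$\big(p',\ (\operatorname{logit}p'-\lambda')/2\big).$$

At a ternary node, give both the pair

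$$\Big(\frac{1-p'}2,\ \lambda'+\ln\frac{1-p'}{2p'}\Big).$$

In each case the node equation holds with zero field. For $p'\in[1/8,13/24]$, both logarithmic terms have absolute value at most $2$.

These steps preserve the following bounds:

- on edges leaving a ternary node, $|p-\frac13|\le\frac16$ and $|\lambda|\le18$;
- on edges leaving a binary node, $|p-\frac13|\le\frac16+\frac1{48}$ and $|\lambda|\le12$.

Indeed, a binary node sends $|\lambda|\le(18+4+2)/2=12$. A ternary node sends $|\lambda|\le12+4+2=18$ and halves the deviation $|p'-\frac13|\le\frac5{24}$. So the construction continues to any depth.

To start, take $p=1/6$ or $p=1/2$. If $o$ is binary, give each of its edges the pair $(p,\frac13\operatorname{logit}p)$. If $o$ is ternary, use the belief $(p,\frac{1-p}2,\frac{1-p}2)$ and let each $\lambda$ be the logarithm of the corresponding entry. The two resulting beliefs at $o$ differ by $1/3$. □

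**The Bethe example.** Let $r=\tanh J>1/2$ and $g(u)=\operatorname{atanh}(r\tanh u)$. At zero field, the Bethe free energy of the ladder is $\sum_\alpha f(b_\alpha)$, where

$$f(b_{ij})=\langle E_{ij},b_{ij}\rangle-H(b_{ij})+\tfrac23\big(H(b_i)+H(b_j)\big).$$

The ladder is bipartite, so copying a minimizer of $f$ to all edges gives a global Bethe minimum. For positive potentials such a minimum is a BP fixed point (Yedidia et al., 2005). Hence $u=2g(u')$ and $u'=2g(u)$.

The function $g$ is odd, increasing, and strictly concave on the positive axis, with $2g'(0)>1$. So the solutions are $u=u'\in\{0,\pm u^*\}$ for some $u^*>0$. At $0$, the second derivative along equal magnetizations, with the edge belief optimized, is $2(\frac13-\frac r{1+r})<0$. Thus $0$ is not a minimum.

By connectivity there are exactly two global minima, with opposite uniform magnetizations. An arbitrarily small field at one node selects between them, and so changes the belief at a node $\Omega(n)$ steps away by a fixed amount. □
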